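# Tuning the Soft Margin Parameter of a Multi-class SVM Is NP-hard on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guermeur, Maumy and Sur set the soft margin parameter $C$ of the Weston–Watkins M-SVM by minimizing a guaranteed risk along the regularization path. We determine the worst-case cost of this minimization for the linear kernel. When the number $Q$ of categories is part of the input, it is NP-hard, already for one-dimensional data, to tell whether some $C$ gives a guaranteed risk of at most $\varepsilon$ or every $C>0$ gives a training error of at least $1-\varepsilon$. For $m$ points in dimension $d$, with $Q$ above a constant and $m$ above a polynomial in $Qd$, the path has $m^{\Theta(Qd)}$ pieces in the worst case. Under the exponential time hypothesis, an exponent of order $Qd$ is also optimal for the running time of tuning. The examples use exponentially fine rational data.

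**Keywords:** Multi-class SVMs, model selection, regularization path, lower bounds.

## 1 Introduction

Training a multi-class SVM (M-SVM) is a convex problem, and choosing its soft margin parameter $C$ adds only one real variable. It is thus tempting to expect that both can be done for about the price of the first. In [Guermeur *et al.*, 2005], the machine of [Weston and Watkins, 1998] is trained with warm starts on a grid of increasing values of $C$, and the value with the smallest guaranteed risk is kept. The authors suggest that path following, as in [Hastie *et al.*, 2004], could improve this search. We ask how far any such improvement can go.

The lower bounds known to us draw their strength from the dimension. For bi-class SVMs, [Gärtner *et al.*, 2012] give $2d+2$ points of $\mathbb R^d$ whose path has of the order of $2^d$ bends, and [Mairal and Yu, 2012] give an analogue for the Lasso. Recently, [Sharma, 2026] proved that it is NP-complete to decide whether a Lasso parameter in a given interval attains zero validation loss. In fixed dimension, the path of a linear bi-class SVM has polynomial size, and tuning is easy.

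We show that the number of categories is a source of hardness in its own right. The path of a linear M-SVM on the real line can evaluate an arbitrary circuit of median gates on all its inputs. It follows that, unless P = NP, no polynomial-time rule for choosing $C$ approximates the best guaranteed risk within any additive constant smaller than 1. Categories and dimensions also multiply: for $Q$ above a constant, the exponent of the worst-case path length is of order $Qd$.

Several ingredients are borrowed. Hiding a hard problem in an exponentially long parametric path goes back at least to [Disser and Skutella, 2019]. Reading a candidate solution in the digits of one parameter, and ordering the steps of a computation by geometrically decreasing scales, are devices used for bilevel linear programs in [Sugishita and Carvalho, 2025]. The main work here is to obtain the required couplings from a loss in which every example acts on every category and has a single feature, and to control the solution for all $C>0$.

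Section 2 states the problem and gives the upper bounds. Section 3 embeds a circuit in the parameters of the machine. Section 4 builds a training set whose path evaluates this circuit. The lower bounds are derived in Section 5.

## 2 The model selection problem

The training set consists of $m$ examples $(x_i,l_i)$, with $x_i\in\mathbb Q^d$ and $l_i$ one of $Q$ categories. Repeated examples are listed and counted separately. A machine is a family $h=(h_k)$ with $h_k(x)=\langle w_k,x\rangle+b_k$. Let $\mathbf w=(w_k)$, let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis, and put
$$M_{x,l,k}(h)=h_l(x)-h_k(x)-1,\qquad L(h)=\sum_i\sum_{k\ne l_i}\big(-M_{x_i,l_i,k}(h)\big)_+ .$$

**Problem 1 (Training).** Minimize $\frac12\sum_k\|w_k\|^2+C\,L(h)$.

The solutions for a given $C$ share the same vector $\mathbf w(C)$. It is a proximal point of the finite convex function $\min_b L$, hence continuous in $C$. The biases need not be unique, and our statements cover all solutions.

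Let $\Delta h_l=\frac12(h_l-\max_{k\ne l}h_k)$. The training error $\mathrm{err}(h)$ is the fraction of examples with $\Delta h_{l_i}(x_i)\le0$. The margin risk $R_\gamma(h)$ is the fraction with $\Delta h_{l_i}(x_i)<\gamma$. Theorems 1 and 3 of [Guermeur *et al.*, 2005] provide the following criterion, which we use only as an objective function.

**Definition 1 (Guaranteed risk).** Fix $\delta\in(0,1)$. Let $\beta=\max_{k,l}|b_k-b_l|$ and $\Lambda=\max(1,\|\mathbf w\|\max_i\|x_i\|)$. Define
$$G(h)=\inf_{0<\gamma\le1}\left\{R_\gamma(h)+\sqrt{\frac2m\ln\frac{4\mathcal N_\gamma}{\gamma\delta}}+\frac1m\right\},\qquad
\mathcal N_\gamma=\Big(2\Big\lceil\frac{4\beta}\gamma\Big\rceil+1\Big)^Q\Big(\frac{32\Lambda}{\gamma}\Big)^{Qd}.$$

Note that $G\ge\mathrm{err}$. Fix $\varepsilon\in(0,1/2)$.

**Problem 2 (Tuning).** Distinguish between the following kinds of training sets.

- *Good:* for some $C>0$, every solution of Problem 1 has $G(h)\le\varepsilon$.
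- *Bad:* for every $C>0$, every solution has $\mathrm{err}(h)\ge1-\varepsilon$.

A rule that minimizes $G$ or $\mathrm{err}$ over $C$ with additive error less than $1-2\varepsilon$ solves Problem 2: train at the value it returns and count the errors. The following upper bounds come from the usual counting of the faces of an arrangement.

**Proposition 1.** *The path $\mathbf w(C)$ has at most $(2Qm)^{(Q-1)(d+1)}$ affine pieces. Problem 2 can be solved in time $(Qm)^{O(Qd)}\ell^{O(1)}$, where $\ell$ is the length of the input.*

*Proof.* By induction on $a$, any $a$ affine functions on $\mathbb R^D$ have at most $(2a+1)^D$ sign vectors in $\{-,0,+\}^a$. The functions $M_{x_i,l_i,k}$ number $(Q-1)m$ and depend on $(Q-1)(d+1)$ parameters.

Once their signs are fixed, the Karush–Kuhn–Tucker conditions are linear equations and inequalities in $C$, $h$ and the multipliers. The corresponding pairs $(C,\mathbf w(C))$ therefore form a convex set, which must be the graph of an affine function on an interval. This gives the first claim.

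For the second, add the functions $M_{x_i,l_i,k}+1$, whose signs determine $\mathrm{err}$. Enumerate the sign vectors by inserting one function at a time and testing feasibility by linear programming. Then test each vector against the optimality conditions. This yields the least training error on the path. ∎

## 3 Embedding a circuit in the parameters of an M-SVM

**Definition 2 (Median circuit).** A median circuit has gates $1,\dots,n$. Gate $n$ is the input, with value $v_n=t\in[0,1]$. Gates $1,\dots,J$, where $J<n$, are the outputs. A *wire* $e$ goes from a gate $a>J$ to a gate $j<a$ and has a rational gain $\alpha_e$.

The value $v_j(t)$ of a gate $j<n$ is the median of an odd number of *terms*. A term is either a rational constant $\theta$, or $\alpha_ev_a+\theta$ for a wire $e$ from $a$ to $j$. Several terms may share a wire. The *size* $\nu$ is the number of wires plus $n-J$.

Fix such a circuit, a dimension $d$, and
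$$Q\ge J+6+4\nu/d. \tag{1}$$
Let $S$ be $Qd$ plus the encoding length of the circuit. In particular, there are at most $S$ terms. In Sections 3 and 4, *polynomial* means at most $S^{O(1)}$, and $O^*(z)$ denotes a quantity bounded in absolute value by $S^{O(1)}z$. All exponents are absolute.

One category, denoted by $*$, is set aside until Section 4. The others are *ordinary*, and one of them is denoted by $0$. We work with the differences $g_k=h_k-h_0$. For ordinary $k$ we write
$$g_k(x)=u_k\langle\mathbf e_1,x\rangle+f_k(x),$$
where the *slopes* $u_k$ are distinct, the $f_k$ are affine, $u_0=0$ and $f_0=0$.

**Definition 3 (Joint).** For ordinary $l\ne k$, let $x_{lk}=1/(u_l-u_k)$. A *joint* is a triple $(x,l,k)$ such that the first coordinate of $x$ is $x_{lk}$. Its *form* is $M_{x,l,k}=f_l(x)-f_k(x)$.

At a joint, the hinge loss has a kink for $f=0$. It can thus hold two graphs together at a point, as in a mechanical linkage.

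**Proposition 2.** *There are a polynomial $U$ and an inverse polynomial $\eta_0$ with the following property. Given rationals $\tilde\alpha_e\in[-\eta_0,\eta_0]$, one can compute in polynomial time slopes in $[0,U]$, at mutual distances at least $1/2$, and linear coordinates $(y,\pi)$ on the space of all $f$, with $y\in\mathbb R^n$, such that:*

*(a) Each coordinate $\pi_i$, called a pin, is the form of a joint.*

*(b) On $\{\pi=0\}$, each gate $j$ has a joint with form $-\kappa y_j$, and each wire $e$ from $a$ to $j$ has a joint with form $-\kappa(y_j-\tilde\alpha_ey_a)$. The factor $\kappa$ depends on the joint, and $|\kappa-1|\le1/(2S)$.*

*(c) For $j\le J$ and for $j=n$, there is a category $j$ such that $u_j=j$, $y_j=f_j(0)$, and $f_j(\mathbf e_1/j)$ is a pin. Only $f_1,\dots,f_J$ depend on $y_1,\dots,y_J$.*

*(d) The map $(y,\pi)\mapsto f$ has polynomial coefficients, and all these joints satisfy $\|x\|\le5/2$.*

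*Proof.* Call a category as in (c) a *lever*. When its pin vanishes, $f_j(x\mathbf e_1)=(1-jx)y_j$. We also use two operations:

- To *freeze* $k$ is to take as pins the forms of $(x_{k0}\mathbf e_1,k,0)$ and $(x_{0k}\mathbf e_1,0,k)$. When they vanish, $f_k$ is zero on the first axis.
- To *lock* the $i$th weight of $k$, for $i\ge2$, is to take as a pin the form of $(x_{k0}\mathbf e_1+\mathbf e_i,k,0)$.

Let $K=10Sn$. Apart from $0$, the levers and the anchors introduced below, the ordinary categories receive distinct slopes in $\{K,2K,\dots,QK\}$. One of them, $F$, is frozen. So are all categories left unused. If $j$ is a lever and $u_l\ge K$, then $|jx_{lj}|\le1/(9S)$. This gives the bound on every $\kappa$ below.

*Case $d=1$.* Every gate is a lever, and $(x_{Fj},F,j)$ is the joint of gate $j$. A wire $e$ from $a$ to $j$ receives a category, also denoted by $e$. Put
$$x'=x_{ae},\qquad x''=x_{ej},\qquad r_e=\tilde\alpha_e\frac{1-jx''}{1-ax'},\qquad \hat x=\frac{x''-r_ex'}{1-r_e}.$$
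Then $x'<0<x''$ and $(x''-\hat x)/(x'-\hat x)=r_e$. For $\eta_0$ small enough, $1/\hat x$ is within $1/4$ of $u_e-j$.

Add a frozen category $\bar e$, the *anchor*, with slope $u_e+1/\hat x$. This slope is within $1/4$ of the integer $2u_e-j$, which exceeds $n$, is not a multiple of $K$, and determines $e$. Hence all slopes are $1/2$-separated.

Take as pins the forms of $(\hat x,\bar e,e)$ and $(x',a,e)$. On $\{\pi=0\}$ we have $f_e(\hat x)=0$ and $f_e(x')=(1-ax')y_a$, so
$$f_e(x'')-f_j(x'')=-(1-jx'')(y_j-\tilde\alpha_ey_a).$$
Thus $(x'',e,j)$ is the joint of the wire.

The vector $(y,\pi)$ prescribes each lever and each frozen function at two points, and then each $f_e$ at two points. These points are an inverse polynomial apart, so $(y,\pi)$ is a coordinate system satisfying (d). Including $*$, at most $J+3+2\nu$ categories are used.

*Case $d=2$.* Use the same construction on the first axis, and lock the second weight of every $k\neq0$.

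*Case $d\ge3$.* Let $d'=\lfloor(d-1)/2\rfloor\ge d/4$. Take disjoint sets $I,I'$ of $d'$ vectors among $\mathbf e_2,\dots,\mathbf e_d$. Only the input and the outputs are levers, and for them we put $k(j)=j$ and $\xi_j=0$.

Each other gate $j$ receives its own pair $(k(j),\xi_j)$, made of a frozen category and a direction in $I$. Each wire receives its own pair $(k(e),\xi_e)$, made of a frozen category that hosts no gate and a direction in $I'$. This takes at most $2+\nu/d'$ categories besides $0,F,*$ and the levers, which (1) allows.

Lock all unallocated weights of index at least 2 of the categories $k\ne0$. They vanish when the pins introduced so far do. For a gate that is not a lever, let $y_j$ be its allocated weight. The joint of gate $j$ is $(x_{Fk(j)}\mathbf e_1+\xi_j,F,k(j))$.

For a wire $e$ from $a$ to $j$, take as a pin the form of
$$\big(x_{k(e)k(a)}\mathbf e_1+\xi_a+\xi_e,\ k(e),\ k(a)\big).$$
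On $\{\pi=0\}$, it makes the weight allocated to $e$ equal to $\kappa_a y_a$. Here $\kappa_a=1-ax_{k(e)a}$ if $a$ is a lever, and $\kappa_a=1$ otherwise. With $\kappa_j$ defined likewise, the joint
$$\big(x_{k(e)k(j)}\mathbf e_1+\xi_j+(\tilde\alpha_e\kappa_j/\kappa_a)\xi_e,\ k(e),\ k(j)\big)$$
has form $-\kappa_j(y_j-\tilde\alpha_ey_a)$.

Finally, $(y,\pi)$ determines in turn the restrictions to the first axis, the locked weights, and the allocated weights. Each step has polynomial coefficients. ∎

## 4 Evaluating the circuit along the regularization path

### 4.1 The training set

**Scales.** Let $\sigma_j=\eta^{n-j}$ for $j>J$, and $\sigma_j=\eta^n$ for $j\le J$. For a wire from $a$ to $j$, let $\tilde\alpha_e=\alpha_e\sigma_j/\sigma_a$. Choose $\eta\le1/(4J(U+1))$, with $\ln(1/\eta)=O(S)$, so that
$$|\tilde\alpha_e|\le\min\big(\eta_0,1/(100S)\big),\qquad|\sigma_j\theta|\le1/2$$
for every wire and every constant $\theta$ occurring in a gate $j<n$. Apply Proposition 2 to these gains.

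We shall choose polynomial integers $B$, $W$ and $A$, in this order. Given an integer $N\ge1$, we then take $\lambda=\eta^n/(NS^{c_*})$, with $c_*$ a sufficiently large absolute integer, and put $\rho=\lambda\eta^n$.

**The category $*$.** From now on $w_k,b_k$ denote the coefficients of $g_k$. Let $\omega=-\langle w_*,\mathbf e_1\rangle/W$. Add to the pins the functions $\pi_*=M_{-\mathbf e_1/W,*,0}$ and $M_{\mathbf e_i-\mathbf e_1/W,*,0}$ for $i\ge2$. Then $(\omega,y,\pi)$ are affine coordinates for $g$, and
$$g_*(x\mathbf e_1)=1+\pi_*-\omega(1+Wx).$$

Let $x_\circ=1/(3W+2n)$, $\chi=1+Wx_\circ$ and $\kappa_\circ=1-nx_\circ$. On $\{\pi=0\}$, the *driving triple* $(x_\circ\mathbf e_1,n,*)$ satisfies
$$M_{x_\circ\mathbf e_1,n,*}=\kappa_\circ(y_n-y_*),\qquad\text{where } y_*=\chi\,(3/2-\omega)/\kappa_\circ .$$

**The box.** Let $B_j=B$ for $j\le J$ and $B_j=0$ otherwise. Define
$$\mathcal B=\{\,1/3\le\omega\le5/3,\quad\|\pi\|_\infty\le\lambda,\quad|y_j-\lambda B_j|\le2\lambda\ \text{ for all }j\,\}.$$
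By (c) and (d), we can choose $B$ so that $|b_k|\le(B-3)\lambda$ on $\mathcal B$ for all ordinary categories other than the outputs. All coefficients of $f$ are $O^*(\lambda)$ on $\mathcal B$.

**The penalty.** Let $\bar w$ be the mean of the $Q$ vectors $w_k$, and let $\Omega=\frac12\sum_k\|w_k-\bar w\|^2$. Since $L$ depends only on $g$, Problem 1 amounts to minimizing
$$\Phi=\tau\tilde\Omega+\frac LQ,\qquad\text{where }\tilde\Omega=\frac{Q\,\Omega}{(Q-1)W^2},\quad\tau=\frac{(Q-1)W^2}{Q^2C}.$$
We have
$$\partial_\omega\tilde\Omega=\omega+\frac1{(Q-1)W}\sum_{k\ne*}\langle w_k,\mathbf e_1\rangle.$$
On $\mathcal B$, the other partial derivatives are at most $1/W$ times a polynomial that does not depend on $W$. We choose $W\ge100Q(U+1)^2$ so large that, on $\mathcal B$,
$$|\partial_\omega\tilde\Omega-\omega|,\ |\partial_{y_j}\tilde\Omega|,\ |\partial_{\pi_i}\tilde\Omega|\le\tfrac1{400},\qquad|\chi-\tfrac43|\le\tfrac1{100},\qquad|\kappa_\circ-1|\le\tfrac1{100S}. \tag{2}$$

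**The terms.** Replace each term $\alpha_ev_a+\theta$ of a gate $j<n$ by
$$T=\tilde\alpha_ey_a+\lambda\theta',\qquad\theta'=\sigma_j\theta+B_j,$$
and each constant term by $T=\lambda\theta'$. Give gate $n$ the three terms $0$, $\lambda$ and $y_*$.

The term $y_*$ is represented by the driving triple. Every other term is represented by its joint $(x,l,k)$ from (b), with $x$ moved by $\kappa\lambda\theta'\mathbf e_1/(u_l-u_k)$. On $\mathcal B$, the triple of a term $T$ of gate $j$ then satisfies
$$|M|=|\kappa_T(y_j-T)+\varphi_T(\pi)|+O^*(\lambda^2). \tag{3}$$
Here $\varphi_T$ is a linear form with polynomial coefficients that do not depend on $\lambda$. Choose $A\ge2+\sum_T\|\varphi_T\|_\infty$, where the norm is the largest absolute coefficient.

Let $E$ be the list made of the triples of all terms and $A$ copies of the triple of each pin.

**Lemma 1.** *If $(x,l,k)\in E$ and $k'\notin\{l,k\}$, then $M_{x,l,k'}$ has constant sign on $\mathcal B$. If $\|x\|\le1/(10W)$, then $M_{x,l,k}<0$ on $\mathcal B$ for all $l\neq k$.*

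*Proof.* There are four cases for the first claim.

- If $l,k,k'$ are ordinary, then $M_{x,l,k'}=(u_k-u_{k'})/(u_l-u_k)+O^*(\lambda)$. The first summand has absolute value at least $1/(2U)$.
- If $l,k$ are ordinary and $k'=*$, then $|\langle x,\mathbf e_1\rangle|\ge1/(2U)$. Thus $|g_*(x)|\ge W/(6U)-1$, whereas $|g_l(x)|\le3U+1$.
- If $l=*$, then $M_{x,l,k'}=u_{k'}/W+O^*(\lambda)>0$.
- For the driving triple, $M_{x,l,k'}\le-1+U/W+O^*(\lambda)<0$.

For the second claim, $|g_*(x)|\le5/6+O^*(\lambda)$, and $|g_k(x)|\le U/W$ for ordinary $k$. ∎

The training set has three parts.

1. **Joint examples.** Include $2Q$ copies of $(x,l)$ for each $(x,l,k)\in E$. By Lemma 1 and the identity $2(-M)_+=|M|-M$, their loss on $\mathcal B$ is, up to a constant,
$$Q\sum_E|M|+Q\sum_k\big(\langle p_k,w_k\rangle+z_kb_k\big).$$
The linear part is an integer combination of functions $M$. Keeping the coefficients of category $0$, we therefore have $z_k\in\mathbb Z$, $\sum z_k=0$, $\sum p_k=0$, $|z_k|\le2Q|E|$ and $\|p_k\|\le6Q|E|$.

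2. **Central examples.** Let $P_*=p_*-2\mathbf e_1/(3W)$, $P_0=p_0+2\mathbf e_1/(3W)$, and $P_l=p_l$ otherwise. For each output $l$, include $N$ copies of the *probe* $(\rho l\mathbf e_1,l)$. For each other category $l$, include $N$ copies of $(0,l)$. With $N_0=100WQ|E|$, add for each $l$ another $N_0+z_l$ copies of one point with label $l$, chosen so that the central points with this label sum to $P_l$. All central points have norm at most $1/(10W)$.

3. **Guard examples.** Include $5Q^2|E|$ further copies of $(-\mathbf e_1/W,*)$.

By Lemma 1, a central example $(x,l)$ has loss $Q-1-Qg_l(x)+\sum_kg_k(x)$ on $\mathcal B$. The central losses thus sum to $-Q\sum_l(\langle P_l,w_l\rangle+z_lb_l)$ plus a constant. They cancel the linear part of the joint examples and leave $-\frac23Q\omega$.

Using (3), we conclude that on $\mathcal B$, up to an additive constant, $\Phi$ is within $\zeta=S^{O(1)}\lambda^2$ of
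$$\Psi=\tau\tilde\Omega-\tfrac23\omega+A\|\pi\|_1+5Q|E|(-\pi_*)_++\sum_j\sum_{T\text{ of }j}|\kappa_T(y_j-T)+\varphi_T(\pi)|. \tag{4}$$
The choice of $\lambda$ ensures that $\zeta\le\rho/1000$.

### 4.2 The solutions

Let $\mu_j$ denote the median of the terms $T$ of gate $j$.

**Lemma 2.** *If $\tau\le4$, every minimizer of $\Phi$ lies in $\mathcal B$ and satisfies $\|\pi\|_1\le2\zeta$ and $|y_j-\mu_j|\le5\zeta$ for all $j$. Moreover, $\omega\le0.6$ if $\tau=4$, and $y_*\le11\zeta$ if $\tau=1/10$.*

*Proof.* Take first a minimizer of $\Phi$ over $\mathcal B$. No move within $\mathcal B$ can lower $\Psi$ by more than $2\zeta$.

*Pins.* By (2) and the choice of $A$, setting $\pi$ to zero lowers $\Psi$ by at least $\|\pi\|_1$. Hence $\|\pi\|_1\le2\zeta$. The resulting point is still within $2\zeta$ of the minimum of $\Psi$, and each of the following moves starts from it.

*Gates.* Move $y_j$ alone to $\mu_j$. This is allowed, since $|\mu_j-\lambda B_j|\le\lambda$. During the move, $y_j$ approaches a strict majority of the terms of gate $j$. There are at most $S$ of these terms and $|\kappa_T-1|\le1/(2S)$, so their contribution to (4) decreases at rate at least $1/2$. The other terms and the penalty change at total rate at most $2/100+1/100<1/10$. Therefore $|y_j-\mu_j|\le5\zeta$.

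*The slope $\omega$.* As a function of $\omega$ alone, $\Psi$ has a single kink, within $2\lambda$ of $3/2$. By (2), its derivative is within $0.02$ of $\tau\omega-2$ to the left of the kink, and within $0.02$ of $\tau\omega+2/3$ to the right.

The derivative is thus below $-0.1$ on $[1/3,0.45]$ and above $0.1$ on $[1.55,5/3]$, which forces $\omega\in[0.4,1.6]$. For $\tau=4$, it is above $0.1$ on $[0.55,5/3]$, which forces $\omega\le0.6$.

*The value $\tau=1/10$.* Suppose that $y_*>0$. Then $0\le\mu_n\le y_*$, so $|y_n|\le y_*+5\zeta$. Move to $\omega=3/2$ and $y_n=0$. The contribution of the three terms of gate $n$ reaches its minimum. The move in $\omega$ lowers $\tau\tilde\Omega-\frac23\omega$ by at least $\frac12(\frac32-\omega)\ge y_*/3$. The move in $y_n$ raises the rest by at most $|y_n|/10$. Hence $y_*/3-(y_*+5\zeta)/10\le2\zeta$, and $y_*\le11\zeta$.

These estimates show that all minimizers over $\mathcal B$ are interior. By convexity they are global minimizers. The set of global minimizers is convex, meets $\mathcal B$ and avoids its boundary, so it lies in $\mathcal B$. ∎

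For small $C$ the solution leaves the box. The guard examples let us control it nevertheless.

**Lemma 3.** *If $\tau\ge4$, every solution assigns all probes to the category $*$.*

*Proof.* At $\tau=4$, Lemma 2 gives $2\Omega\le\sum\|w_k\|^2\le0.4W^2$. The penalty of a solution is nonincreasing in $\tau$. Hence for $\tau\ge4$ we have $\|w_k-w_l\|\le2\sqrt\Omega\le0.9W$ for all $k,l$.

Let $k$ be an ordinary category with the largest bias, and suppose that $b_*<b_k+1/20$. At a central example with label $l\ne k$, we have $h_l-h_k\le0.05+0.09<1$. At a guard example, $h_*-h_k\le0.05+0.9<1$. All these examples have a positive loss against $k$.

Now lower the bias of $h_k$. The rate of change of $L$ is at most
$$(Q-1)(N+N_0+z_k)-\sum_{l\ne k}(N+N_0+z_l)+2Q^2|E|-5Q^2|E|=Qz_k-3Q^2|E|<0 .$$
The four summands account for the central examples with label $k$, the other central examples, the joint examples and the guard examples. Biases are not penalized, so this contradicts optimality.

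Thus $b_*$ exceeds all other biases by at least $1/20$. The probes have norm at most $1/(100W)$, and the claim follows. ∎

These lemmas combine into a simulation theorem.

**Theorem 1.** *Given a median circuit, integers $d,Q$ satisfying (1), and $N\ge1$, one can compute in time $(SN)^{O(1)}$ a number $\rho\in(0,1)$ with $\ln(1/\rho)\le S^{O(1)}+\ln N$, and a training set of $QN+S^{O(1)}$ points in the ball of radius 3 of $\mathbb R^d$. The set contains $N$ copies of each probe $(\rho k\mathbf e_1,k)$, $1\le k\le J$. There are $0<C_-<C_+$ and a continuous map $t:[C_-,\infty)\to[0,1]$, with $t(C_-)=1$ and $t(C_+)=0$, such that every solution of Problem 1 has the following properties.*

*(i) If $C\le C_-$, it misclassifies every probe.*

*(ii) If $C\ge C_-$, then $\|\mathbf w\|\le S^{O(1)}$ and $\beta\le1$. For all outputs $k,l$, at $x=\rho k\mathbf e_1$ and $t=t(C)$,*
$$\big|h_k(x)-h_l(x)-\rho\big((k-l)k+v_k(t)-v_l(t)\big)\big|\le\rho/8 .$$
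*If $t(C)<1$, then moreover $h_k(x)\ge h_{k'}(x)+\rho$ for every category $k'$ that is not an output.*

*(iii) There is an affine function $\psi$ such that $|\psi(\mathbf w(C))-v_J(t(C))|\le1/8$ for all $C\ge C_-$.*

*Proof.* The construction uses rational arithmetic on numbers of length $(S+\ln N)^{O(1)}$. Let $C_-$ and $C_+$ correspond to $\tau=4$ and $\tau=1/10$. Lemma 3 gives (i). Define
$$t(C)=\mathrm{med}\{0,\ 1,\ (y_*-11\zeta)/\lambda\}.$$
Since $y_*$ is an affine function of $\mathbf w(C)$, this map is well defined and continuous. Lemma 2 gives its values at $C_\pm$, as well as $|y_n-\lambda t|\le16\zeta$.

A median is 1-Lipschitz for the supremum norm, and $|\tilde\alpha_e|\le1/100$. Downward induction on $j$ therefore yields
$$|y_j-\lambda(\sigma_jv_j(t)+B_j)|\le16\zeta .$$

For an output $k$ with lever pin $\pi_i$, we have $b_k=y_k$ and
$$\langle w_k,\mathbf e_1\rangle=k(1+\pi_i-y_k)=k+O^*(\lambda).$$
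This proves the estimate in (ii). It also proves (iii), with $\psi=(1-\langle w_J-w_0,\mathbf e_1\rangle/J-\lambda B)/\rho$. The bounds on $\|\mathbf w\|$ and $\beta$ hold throughout $\mathcal B$.

Finally, the bias of an output exceeds that of any ordinary non-output category by at least $\lambda$. At a probe, the weights reduce this lead by at most $2(U+1)J\rho\le\lambda/2$, which leaves at least $\rho$. If $t(C)<1$, then $\omega\ge1.49$, so $g_*\le-0.4$ at the probes. ∎

## 5 Lower bounds on tuning the soft margin parameter

A *list-sum instance* consists of $q$ lists of $r\ge2$ nonnegative integers $a_{i,0}\le\dots\le a_{i,r-1}$, and an integer target $a^*$. A *solution* is a tuple $(p_1,\dots,p_q)$ with $\sum_ia_{i,p_i}=a^*$.

**Proposition 3.** *From a list-sum instance and an integer $J$, one can compute in polynomial time a median circuit of size at most $6q+8$ with outputs*
$$v_k=-k^2/2\quad(k<J),\qquad v_J=-J^2/2+J^2(1-o(t)),$$
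*where $o$ has the following properties. If there is no solution, then $o<0$ on $[0,1]$. If there are $Z$ solutions, then $o=1$ at $Z$ points of $(0,1)$, and $o$ takes a negative value between any two of them.*

*Proof.* Let $D=4(1+\sum_ia_{i,r-1})$, $t_1=t$ and $\Sigma_0=0$. With terms counted with multiplicity, define
$$\begin{aligned}
t_{i+1}&=\mathrm{med}\big\{-1;\ \ 1\pm(4rt_i-4p-2)\ \ (0\le p<r)\big\},\\
\Sigma_i&=\mathrm{med}\big\{\Sigma_{i-1}+a_{i,p}\ \ (0\le p<r);\ \ D(rt_i-p)\ \ (1\le p<r)\big\},\\
o'&=\mathrm{med}\{-1,\ 1\pm2(\Sigma_q-a^*)\},\\
o&=\mathrm{med}\{-1,\ o',\ t_{q+1}\}.
\end{aligned}$$
There are $2q+3$ non-output gates and at most $4q+5$ wires. We have
$$t_{i+1}=\max\big(-1,\ 1-4\min_p|rt_i-p-\tfrac12|\big),\qquad o'=\max(-1,1-2|\Sigma_q-a^*|),\qquad o=\min(o',t_{q+1}).$$

Thus $t_{i+1}\ge0$ exactly when $rt_i\in[p_i+\frac14,p_i+\frac34]$ for some digit $p_i\in\{0,\dots,r-1\}$, and in that case $0<t_i<1$. Consequently, $t_{q+1}\ge0$ implies that all $q$ digits are defined.

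Suppose that they are. Among the terms $D(rt_i-p)$, exactly $p_i$ are at least $D/4$, and the other $r-1-p_i$ are at most $-D/4$. By induction, the median selects $\Sigma_i=\Sigma_{i-1}+a_{i,p_i}$. Hence $o\ge0$ implies that the digits form a solution.

Conversely, each digit interval is mapped onto $[0,1]$. By backward induction, every tuple of digits occurs for some $t\in(0,1)$ with $t_{q+1}=1$. If the tuple is a solution, then $o(t)=1$. By continuity, the digits are constant on any interval where $t_{q+1}\ge0$, which proves the last claim. ∎

The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. There are constants $c>0$ and $Q_0$ such that the following holds for the linear Weston–Watkins M-SVM.*

*(a) Problem 2 is NP-hard for $d=1$, with $Q$ part of the input. It is also NP-hard for each fixed $Q\ge Q_0$, with $d$ part of the input.*

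*(b) For all $Q\ge Q_0$, $d\ge1$ and $m\ge(Qd)^{1/c}$, some training set of at most $m$ points has a path with at least $m^{cQd}$ affine pieces. As $C$ increases, its solutions alternate at least $m^{cQd}$ times between $G\le\varepsilon$ and $\mathrm{err}\ge1-\varepsilon$.*

*(c) Under ETH, for each fixed $Q\ge Q_0$ and $d\ge1$, no algorithm solves Problem 2 in time $O(\ell^{cQd})$.*

*Proof.* Let $Q\ge300/\varepsilon$, and put
$$J=\lceil(1-\varepsilon/4)Q\rceil,\qquad q=\lfloor\varepsilon Qd/200\rfloor\ge\varepsilon Qd/400 .$$
Then $6+4(6q+8)/d\le38+0.12\,\varepsilon Q\le Q-J$. Theorem 1 therefore applies to the circuit of Proposition 3.

For $\gamma=\rho/8$ and $C\ge C_-$, we have $\ln(4\mathcal N_\gamma/(\gamma\delta))\le S^{O(1)}(1+\ln N)$. We can thus take $N=S^{O(1)}$, with constants now depending on $\varepsilon$ and $\delta$, so that:

- the last two summands in Definition 1 total at most $\varepsilon/2$ for this $\gamma$;
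- the training set has at most $(1+\varepsilon/6)QN$ points.

Since $J-1\ge(1-\varepsilon/3)Q$, the probes with $k<J$ make up at least a fraction $1-\varepsilon/2$ of the training set. Let $C\ge C_-$ and $t=t(C)$. We distinguish two situations.

- If $t<1$ and $o(t)=1$, then $(k-l)k+v_k-v_l=(k-l)^2/2\ge1/2$ for all outputs $k\ne l$. By (ii), every probe has $\Delta h_k\ge\rho/8$. Hence $G\le\varepsilon$.
- If $o(t)<0$, then $(k-J)k+v_k-v_J\le(J-k)^2/2-J^2\le-1/2$ for all $k<J$. These probes are misclassified, so $\mathrm{err}\ge1-\varepsilon$.

For $C\le C_-$, (i) gives $\mathrm{err}\ge1-\varepsilon$ in any case. Since $t(C)$ takes every value in $[0,1]$, the training set is good if the list-sum instance has a solution, and bad otherwise.

(a) Subset Sum is the case of lists $(0,a_i)$. Choose $Q$, or $d$, so that $q$ is at least the number of items, and pad with zero lists. The reduction takes polynomial time.

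(b) Let all entries and the target be zero, so that $Z=r^q$. The training set has at most $(Qdr)^{c_1}$ points, for a constant $c_1$. If $m\ge(Qd)^{2c_1}$, take $r=\lfloor m^{1/(2c_1)}\rfloor$. There are then at most $m$ points, and $r^q\ge m^{\varepsilon Qd/(1600c_1)}$.

Proposition 3 provides $2r^q-1$ values of $t$ at which $o=1$ and $o<0$ alternate. By the intermediate value theorem, they are attained in decreasing order at increasing values of $C$. This gives $2r^q-2\ge r^q$ alternations.

At these values, $v_J$ is alternately equal to $-J^2/2$ and larger than $J^2/2$. By (iii), $\psi(\mathbf w(C))$ changes sign at least $r^q$ times, which requires at least $r^q$ affine pieces.

(c) The argument follows the known lower bound for $q$-SUM [Pătraşcu and Williams, 2010]. By the sparsification lemma [Impagliazzo *et al.*, 2001], ETH remains valid for formulas with $O(n)$ clauses. The textbook reduction then gives a $c_0>0$ such that Subset Sum with $n$ numbers of $O(n)$ bits cannot be solved in time $O(2^{c_0n})$.

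Split the numbers into $q$ groups, padding with zeros, and list the subset sums of each group. This gives a list-sum instance with $r=2^{\lceil n/q\rceil}$. For fixed $Q$ and $d$, its training set is built in time $O((nr)^{c_2})$, where $c_2$ does not depend on $Q$ or $d$. An algorithm running in time $O(\ell^{cQd})$ would thus solve Subset Sum in time
$$n^{O(1)}\big(2^{c_2n/q}+2^{400c_2cn/\varepsilon}\big).$$
This is $O(2^{c_0n})$ once $Q_0$ is large enough and $c$ is small enough. ∎

The same hardness holds for hold-out validation, and for $n$-fold cross-validation with prescribed folds. Let each fold be a copy of the training set above. Training on $n-1$ folds only multiplies $C$ by $n-1$, and the validation error equals $\mathrm{err}$.

## 6 Conclusions and future work

Unless P = NP, the line search of [Guermeur *et al.*, 2005] cannot be refined into a polynomial-time method that approximates the minimum of its criterion within an additive constant below 1, even with a single feature. For $Q$ above a constant, Proposition 1 and Theorem 2 agree up to a constant factor in the exponent $Qd$. This holds unconditionally for the length of the path, and under ETH for the cost of tuning.

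These are worst-case statements, and the construction relies on exponentially small margins. The finite-dimensional guaranteed risk certifies such margins with polynomially many examples, because it depends on them only through a logarithm. Our results do not exclude efficient tuning of criteria that require an inverse polynomial margin. Nor do they conflict with the approximation of the path in objective value [Giesen *et al.*, 2012]. Whether the one-dimensional hardness extends to other M-SVMs, or to machines without biases, remains open.

## References

[Disser and Skutella, 2019] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1), 2019.

[Gärtner *et al.*, 2012] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1):168–195, 2012.

[Giesen *et al.*, 2012] J. Giesen, J.K. Mueller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. In *NIPS'12*, pages 2105–2113, 2012.

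[Guermeur *et al.*, 2005] Y. Guermeur, M. Maumy, and F. Sur. Model selection for multi-class SVMs. In *ASMDA'05*, 2005.

[Hastie *et al.*, 2004] T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu. The entire regularization path for the support vector machine. *Journal of Machine Learning Research*, 5:1391–1415, 2004.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[Mairal and Yu, 2012] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML'12*, 2012.

[Pătraşcu and Williams, 2010] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA'10*, pages 1065–1075, 2010.

[Sharma, 2026] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

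[Sugishita and Carvalho, 2025] N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

[Weston and Watkins, 1998] J. Weston and C. Watkins. Multi-class Support Vector Machines. Technical Report CSD-TR-98-04, Royal Holloway, University of London, 1998.
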